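# Optimal Second-Order Threshold for Confidence Intervals of Heavy-Tailed Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the calibration of the confidence interval for a heavy-tailed mean that is built from the moment-constrained Kullback–Leibler projection $\mathrm{KL}_{\inf}$. Rana, Iyer, Deep and Juneja (2026) bounded the tail of $n\,\mathrm{KL}_{\inf}$ by a multiple of $t^2e^{-t}$. They asked whether the resulting term $2\log\log(1/\delta)$ in the threshold is necessary or can be removed. We show that neither is the case. The largest tail over all sample sizes and distributions is $t^{1/8}e^{-t}$, up to a power of $\log t$. The smallest threshold that is valid at each sample size is therefore
$$\log(1/\delta)+\tfrac18\log\log(1/\delta)+O(\log\log\log(1/\delta)).$$
We also lower the exponent of their exponential-moment bound from two to the optimal value one, again up to a logarithmic factor. The upper bounds hold for every product of independent affine e-values that is maximized over a planar convex set.

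## 1 Introduction

Suppose that $X_1,\dots,X_n$ are i.i.d. with an unknown distribution $\eta$, and that we want an interval containing the mean $m(\eta)$ with probability at least $1-\delta$. For heavy-tailed data, a standard assumption is a known bound on one moment. Given $\epsilon,B>0$, put
$$f(y)=|y|^{1+\epsilon},\qquad M=B^{1/(1+\epsilon)},\qquad \mathcal L=\{\kappa:\mathbb E_\kappa f(X)\le B\}.$$
With $\hat\eta_n$ the empirical distribution, a candidate mean $x$ is judged by
$$\mathrm{KL}_{\inf}(\hat\eta_n,x)=\inf\{\mathrm{KL}(\hat\eta_n,\kappa):\kappa\in\mathcal L,\ m(\kappa)=x\},$$
and it is kept if $n\,\mathrm{KL}_{\inf}(\hat\eta_n,x)\le\beta$. How small the threshold $\beta$ may be depends on the tail of
$$T_n=n\,\mathrm{KL}_{\inf}(\hat\eta_n,m(\eta)).$$

Agrawal, Juneja and Koolen (2021) gave a time-uniform threshold $\log(1/\delta)+2\log(n+1)+O(1)$. For a fixed sample size, Rana et al. (2026, Theorem 3 and Corollary 4) eliminated the dependence on $n$. For $\eta\in\mathcal L$, $0<\theta<1$ and $t>2$, they proved
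$$\mathbb E_\eta e^{\theta T_n}\le(1-\theta)^{-2},\qquad \mathbb P_\eta\{T_n\ge t\}\le(et/2)^2e^{-t}.\tag{1}$$
Their threshold is $b_\delta=\log(1/\delta)+2\log\log(1/\delta)+O(1)$, and their lower bound is $\log(1/\delta)$. The coefficient of $\log\log(1/\delta)$ is their first open problem.

One might expect this coefficient to be zero. The statistic is a maximum over two dual variables, and half of a $\chi^2_2$ variable has tail exactly $e^{-t}$. We prove that the coefficient is $1/8$. Our contributions are the following.

1. **The optimal tail exponent.** The factor $t^2$ in (1) can be replaced by $t^{1/8}$ times a power of $\log t$. It cannot be replaced by $o(t^{1/8})$, for any $\epsilon$ and $B$ (Theorem 2). This determines the second-order term of the best threshold (Corollary 3).
2. **The optimal moment exponent.** The factor $(1-\theta)^{-2}$ can be replaced by $(1-\theta)^{-1}$ times a logarithmic factor, and the exponent one is optimal (Theorem 2).
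3. **General planar regions.** Both upper bounds hold for any planar convex set of multipliers, and for observations that are independent but not identically distributed (Theorem 4).

**Roadmap.** Section 2 states the main result and outlines its proof. Section 3 gives the general upper bound, and Section 4 lists open problems. The proofs are collected in Appendix A.

### 1.1 Related work

**The closest results.** To our knowledge, (1) is the best previous bound for $T_n$ that is uniform in $n$. For a single betting parameter in $[0,1]$, Ming et al. (2026) and Zhu and Duchi (2026) proved the tail bound $e^{-t}$ conjectured by Wang and Zhao. Our lower bound shows that this fails for two parameters, even up to a constant factor. For the multinomial distribution, bounds of the type (1) are due to R. Agrawal (2020), with refinements by Guo and Richardson (2021). Lai (1988) and Maillard (2018) study polynomial factors for regular exponential families. The exponent $1/8$ comes from a boundary at which the Fisher information diverges, which is outside that setting.

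**Tools.** We use several classical ideas. These are Hellinger localization (Le Cam, 1973), weighting by Fisher volume as in Cover and Ordentlich (1996), the polygon hierarchy of Dobkin and Kirkpatrick (1985), the local norms of Dikin (1967), the Fourier bound on concentration functions of Esseen (1966), and van der Corput's lemma. The lower bound uses a change of measure followed by normal approximation, as in Bahadur and Ranga Rao (1960).

## 2 Main result and proof idea

Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

### 2.1 Setup and dual representation

Let $T_n^U$ be defined as $T_n$, with the constraint $m(\kappa)\ge x$ in place of $m(\kappa)=x$. Thus $T_n^U\le T_n$. If $|m(\eta)|=M$, then $\eta$ is a point mass and both statistics vanish. Otherwise we use the following known result.

**Lemma 1** (S. Agrawal, 2023, Theorem 4.5; Rana et al., 2026, Lemma 2 and Appendix A.2). *Let $\eta\in\mathcal L$ with $|m(\eta)|<M$. Let $\mathcal R$ be the set of $\lambda\in\mathbb R\times[0,\infty)$ such that*
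$$a(\lambda,y)=1-\lambda_1(y-m(\eta))-\lambda_2(B-f(y))\ge0\quad\text{for all }y\in\mathbb R.$$
*Then $\mathcal R$ is compact and convex, has positive area, and contains the origin. Moreover,*
$$T_n=\max_{\lambda\in\mathcal R}\sum_{i=1}^n\log a(\lambda,X_i),$$
*and $T_n^U$ is the same maximum restricted to $\lambda_1\ge0$.*

### 2.2 Main result

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $\epsilon,B>0$, $t\ge3$ and $0<\theta<1$,*
$$c\,t^{1/8}e^{-t}\le\sup_{n\ge1}\sup_{\eta\in\mathcal L}\mathbb P_\eta\{T_n\ge t\}\le C\,t^{1/8}(\log t)^Ce^{-t},\tag{2}$$
$$\frac1{2(1-\theta)}\le\sup_{n\ge1}\sup_{\eta\in\mathcal L}\mathbb E_\eta e^{\theta T_n}\le\frac C{1-\theta}\Bigl(\log\frac e{1-\theta}\Bigr)^C.\tag{3}$$
*All four inequalities also hold for $T_n^U$.*

### 2.3 The confidence interval

For $\beta>0$, the acceptance set $\{x\in[-M,M]:n\,\mathrm{KL}_{\inf}(\hat\eta_n,x)\le\beta\}$ is a compact interval or is empty (Rana et al., 2026, Appendix A.5). As in that paper, the reported interval is this set, or $[-M,M]$ if the set is empty. Call $\beta$ *valid at level $\delta$* if the coverage is at least $1-\delta$ for each $n\ge1$ and each $\eta\in\mathcal L$.

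**Corollary 3.** *There are absolute constants $C,\delta_0>0$ such that the following holds for $0<\delta<\delta_0$. Every threshold*
$$\beta\ge\log(1/\delta)+\tfrac18\log\log(1/\delta)+C\log\log\log(1/\delta)$$
*is valid at level $\delta$. No threshold $\beta\le\log(1/\delta)+\frac18\log\log(1/\delta)-C$ is valid at level $\delta$.*

We have not computed the constants, so the improvement over $b_\delta$ concerns small $\delta$. We claim no numerical gain at a level such as $\delta=0.05$.

### 2.4 A proof sketch of Theorem 2

After centring, the sum $S(\lambda)$ in Lemma 1 is the log-likelihood ratio of a two-parameter family $\mathbb P_\lambda$. Roughly speaking,
$$e^t\,\mathbb P\{T_n\ge t\}\approx\int\mathbb P_\lambda\{t\le S(\lambda)\le t+1\}\,\omega(d\lambda),$$
where $\omega$ is area in the Fisher metric.

For the lower bound, we take $n$ of order $t$ and arrange that $\mathbb E_\lambda S(\lambda)\approx t$ along a whole arc of the boundary of the multiplier region. Within distance $n^{-1/2}$ of this arc, the integrand is of order $n^{-1/2}$. At distance $s$ from the arc, $\omega$ has density of order $ns^{-1/4}$. The layer thus has Fisher area $n^{5/8}$, and it contributes $n^{1/8}$.

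For the upper bound, we estimate the Fourier transform $\int\mathbb E_\lambda e^{\iota\xi S(\lambda)}\,\omega(d\lambda)$, where $\iota=\sqrt{-1}$. There are two steps.

1. *Localization (Lemma 8).* The integrand is negligible outside a bounded number of sets of Hellinger diameter about $R=\min\{\sqrt t,1/\xi\}$.
2. *Oscillation (Lemma 9).* On these sets the integrand has a convex phase. We apply van der Corput's lemma on small parallelograms, chosen so that a line meets few of them. The main terms add up to about $\xi^{-3/4}\sqrt R\le t^{1/8}/\xi$.

Integration over $\xi$ then costs a logarithm.

## 3 Extension to general planar regions

Let $K\subset\mathbb R^2$ be compact and convex, with positive area and $0\in K$. Let $Y_1,\dots,Y_n$ be independent integrable vectors in $\mathbb R^2$, and put
$$a_i(\lambda)=1+\langle\lambda,Y_i\rangle,\qquad S(\lambda)=\sum_{i=1}^n\log a_i(\lambda),\qquad T=\max_{\lambda\in K}S(\lambda).$$

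**Theorem 4.** *Suppose that each $a_i$ is almost surely nonnegative on $K$, and that $\mathbb Ea_i(\lambda)\le1$ for $\lambda\in K$. Then, for $t\ge3$ and $0<\theta<1$,*
$$\mathbb P\{T\ge t\}\le C\,t^{1/8}(\log t)^Ce^{-t},\qquad \mathbb Ee^{\theta T}\le\frac C{1-\theta}\Bigl(\log\frac e{1-\theta}\Bigr)^C.$$

The assumptions are those of Rana et al. (2026, Lemma 11) in dimension two. Since $\mathbb E_\eta a(\lambda,X_i)\le1$ on $\mathcal R$, Theorem 4 and Lemma 1 give the upper bounds of Theorem 2.

## 4 Conclusion and open problems

The optimal coefficient of $\log\log(1/\delta)$ in the $\mathrm{KL}_{\inf}$ threshold is $1/8$, whatever the order of the moment. Three questions remain.

1. *Logarithms and constants.* We do not know whether the powers of logarithms in (2) and (3) are needed. Small explicit constants would matter in practice.
2. *Larger samples.* The example behind (2) has $n$ of order $t$. A smaller threshold may be possible when $n$ is much larger than $\log(1/\delta)$.
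3. *Several moment constraints.* Our decomposition is planar. It does not give the optimal exponent for three or more multipliers.

**Appendix outline.** Appendices A.1–A.5 prove Theorem 4. Appendix A.6 proves the lower bounds of Theorem 2, and Appendix A.7 proves Corollary 3.

## A Proofs

### A.1 Notation and geometry

Replacing $Y_i$ by $Y_i-\mathbb EY_i$ can only increase $a_i$ on $K$, so we assume $\mathbb EY_i=0$. Then $d\mathbb P_\lambda=e^{S(\lambda)}d\mathbb P$ is a probability measure under which the $Y_i$ are independent. We may also assume that $t$ exceeds a large absolute constant. Put
$$\ell=\log t,\qquad h_0=t^{-1/8},$$
and write $x\lesssim y$ for $x\le C\ell^Cy$. Define
$$h(\lambda,\mu)^2=\sum_i\mathbb E\bigl(\sqrt{a_i(\lambda)}-\sqrt{a_i(\mu)}\bigr)^2.$$
Then $h$ is a continuous pseudometric on $K$, and $h^2$ is jointly convex. Hence $h$-balls are convex, and a set has the same $h$-diameter as its convex hull. We denote this diameter by $\operatorname{diam}$, and write $\operatorname{osc}_D=\max_D-\min_D$.

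We use two elementary facts. First, the centroid $o$ of a planar convex body $D$ satisfies $o-D\subseteq2(D-o)$. Consequently $\max_Da\le3a(o)$ for every affine function $a\ge0$ on $D$.

Second, every nonempty compact planar set $D$ has a *frame*: points $\lambda^1,\lambda^2,\lambda^3\in D$ of which each point of $D$ is an affine combination with coefficients in $[-1,1]$. Take a triangle of largest area, or the two extreme points if $D$ is collinear, with third coefficient zero. For $D\subseteq K$, this gives $\operatorname{osc}_Da_i\le2\sum_j|a_i(\lambda^j)-a_i(\lambda^1)|$, and therefore, with $0/0=0$,
$$\sum_i\mathbb E\frac{(\operatorname{osc}_Da_i)^2}{\max_Da_i}\le C(\operatorname{diam}D)^2.\tag{4}$$

**The polygon.** Let $K_1=\{\lambda\in K:h(0,\lambda)\le4\sqrt t\}$. This convex set has positive area. Let $o$ be its centroid, and let $\|\cdot\|$ be the norm with unit ball $K_1-K_1\subseteq3(K_1-o)$. Let $\Pi$ be the convex hull of a $(t^{-2}/3)$-net of $o+(1-t^{-2})(K_1-o)$ with at most $Ct^4$ points. Comparing support functions shows that $\Pi\supseteq o+(1-2t^{-2})(K_1-o)$. Also $a_i(o)\ge a_i(0)/3=1/3$, and
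$$t^{-2}\le a_i(\lambda)/a_i(o)\le3\qquad(\lambda\in\Pi).\tag{5}$$

Call a line *generic* if it avoids the vertices of $\Pi$. To triangulate $\Pi$, delete a maximal set of pairwise nonadjacent vertices, cutting off one triangle at each. Repeat until only a segment remains, which takes $O(\ell)$ rounds. A generic line crosses at most two edges of the current polygon, so it meets at most two triangles in each round. It therefore meets $O(\ell)$ triangles in all.

The following lemma turns bounds on crossings into bounds on lengths.

**Lemma 5.** *Let $D\subseteq\Pi$ be compact and convex, with $\operatorname{diam}D\le R$. Let $\gamma_k\subseteq D$ be finitely many nondegenerate segments, of which each generic line meets at most $N$. Suppose that the endpoints of $\gamma_k$ are at $h$-distance $L_k$ and that their difference lies in $s_k(D-D)$, where $s_k>0$. Then*
$$\sum_kL_k^2/s_k\lesssim NR^2,\qquad\sum_kL_k\lesssim NR.$$

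*Proof.* All but finitely many values of an affine function are attained on at most $N$ segments. With (5), this gives
$$\sum_k\operatorname{osc}_{\gamma_k}\log a_i\le N\operatorname{osc}_D\log a_i\le CN\ell\,\frac{\operatorname{osc}_Da_i}{\max_Da_i}.$$
Since $(\sqrt a-\sqrt b)^2\le(a-b)\log(a/b)$,
$$L_k^2\le s_k\sum_i\mathbb E[\operatorname{osc}_Da_i\cdot\operatorname{osc}_{\gamma_k}\log a_i].$$
The first claim now follows from (4).

For the second, choose each $s_k$ minimal. Then $s_k$ is at most the sum of the oscillations on $\gamma_k$ of the frame coefficients of $D$. These are affine functions with values in $[-1,1]$, so $\sum_ks_k\le CN$. Apply the Cauchy–Schwarz inequality. ∎

Let $\mathcal N$ be a maximal set of vertices of $\Pi$ with mutual $h$-distances at least $h_0$. If the points of a subset $\mathcal N'\subseteq\mathcal N$ are joined in cyclic order, a generic line meets at most two of the segments. Hence
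$$|\mathcal N'|\lesssim1+\operatorname{diam}(\mathcal N')/h_0.\tag{6}$$

### A.2 From the maximum to an integral

In each triangle, take the points whose barycentric coordinates are positive multiples of $1/\lceil t^5\rceil$. Together they form a set $\mathcal G$ of at most $t^C$ points, which is $t^{-4}$-dense in $\Pi$ for $\|\cdot\|$.

**Lemma 6.** *With probability at least $1-2e^{-2t}$, we have $T\le\max_{g\in\mathcal G}S(g)+3$.*

*Proof.* Put
$$\rho_i=\frac{\operatorname{osc}_{K_1}a_i}{a_i(o)}\le3,\qquad\Xi=\max_{\|v\|\le1}\partial_vS(o)+\sum_i\rho_i^2.$$
By (4), $\sum_i\mathbb E_o\rho_i^2\le Ct$. For $\|v\|\le1$, the terms $\langle v,Y_i\rangle/a_i(o)$ of $\partial_vS(o)$ are independent and centred under $\mathbb P_o$, and are bounded by $\rho_i$. A frame of $K_1$ bounds the maximum in $\Xi$ by $2\sum_j|\partial_{\lambda^j-\lambda^1}S(o)|$. Hölder's inequality and the usual exponential-moment bound for bounded variables give $\mathbb E_oe^{2\Xi}\le e^{Ct}$.

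By concavity, $S(\lambda)\le S(o)+\Xi$ on $K_1$. At $\lambda=0$, this says $d\mathbb P/d\mathbb P_o\le e^\Xi$. Thus
$$\mathbb P\{\Xi>t^2\}\le e^{Ct-t^2}\le e^{-2t}.$$

Suppose that $\Xi\le t^2$. For $\mu\in\Pi$ and $\|v\|\le1$, (5) gives
$$|\partial_vS(\mu)|\le|\partial_vS(o)|+t^2\sum_i\rho_i^2\le t^4.$$
Given $\lambda\in K_1$, let $\lambda'=\lambda+2t^{-2}(o-\lambda)\in\Pi$, and choose $g\in\mathcal G$ with $\|g-\lambda'\|\le t^{-4}$. Concavity gives $S(\lambda')\ge S(\lambda)-2$, so $S(g)\ge S(\lambda)-3$. Moreover, $h(\lambda,\lambda')^2\le C/t$ by convexity, and $h(\lambda',g)^2\le t^{-6}\sum_i\mathbb E_o\rho_i^2$ by (5). Hence $h(\lambda,g)\le1$.

This proves the claimed inequality if $S$ has a maximizer in $K_1$. Otherwise, the segment from $0$ to a maximizer contains a point $\lambda$ with $h(0,\lambda)=4\sqrt t$ and $S(\lambda)\ge0$. Then some $g\in\mathcal G$ has $h(0,g)\ge3\sqrt t$ and $S(g)\ge-3$. Since $\mathbb Ee^{S(g)/2}\le e^{-h(0,g)^2/2}$, the probability of this is at most $t^Ce^{-4t}\le e^{-2t}$. ∎

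**Cells.** In each triangle, group the grid points by the three integers $\lfloor20\log x_j\rfloor$, where $x_j$ are the barycentric coordinates. There are $O(\ell^3)$ groups. Choose one point $x$ in each, and define
$$|v|_x^2=\sum_{j=1}^3\frac{v_j^2}{x_j^2},\qquad I_x(v)=\sum_i\mathbb E\frac{\langle v,Y_i\rangle^2}{a_i(x)},$$
where $v_j$ are the increments of the barycentric coordinates along $v$. Choose $e_1,e_2$ orthogonal for both quadratic forms, with $|e_k|_x=1/10$. The *cell* at $x$ is
$$Q=x+[-1,1]e_1+[-1,1]e_2.$$
Its half-sides have lengths $J_k=I_x(e_k)^{1/2}$, ordered so that $J_1\ge J_2$.

The cell contains the group of $x$, since $\sqrt3(e^{1/20}-1)<1/10$. On $Q$, each barycentric coordinate is within $x_j/7$ of $x_j$. Therefore $Q$ lies in its triangle, and a generic line meets $\lesssim1$ cells. Also, for $\lambda,\mu\in Q$,
$$\tfrac67\le\frac{a_i(\lambda)}{a_i(x)}\le\tfrac87,\qquad cI_x(\lambda-\mu)\le h(\lambda,\mu)^2\le CI_x(\lambda-\mu).\tag{7}$$
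In particular $J_1\le C\sqrt t$.

Call a cell *large* if $J_1\ge h_0$. For any other cell, let $v$ be the vertex of its triangle at which $x$ has its largest coordinate. Then $|v-x|_x^2\le6$, so $h(v,x)^2\le I_x(v-x)\le600h_0^2$. Such a cell is thus contained in one of the convex bodies
$$U_u=\{\lambda\in\Pi:h(\lambda,u)\le30h_0\},\qquad u\in\mathcal N.$$
Let $o_u$ be the centroid of $U_u$, and define
$$\omega=\sum_{Q\text{ large}}(1+J_1)(1+J_2)\,\mathrm{Unif}(Q)+\sum_{u\in\mathcal N}\delta_{o_u}.$$
Lemma 5 gives $\sum_QJ_1\lesssim\sqrt t$. A large cell has weight at most $J_1^2+3J_1/h_0$. Together with (6), this yields
$$\omega(\Pi)\lesssim t.\tag{8}$$

**Lemma 7.** *For $0\le y\le t$,*
$$\mathbb P\{T\ge y\}\lesssim e^{-y}+\int\mathbb P\{S(\mu)\ge y-C\}\,\omega(d\mu).$$

*Proof.* Let $k=\ell/10$, and suppose that $a_i(g)\le(1+b)a_i(\mu)$ for all $i$, where $0\le b\le2$. For $0\le z\le1+b$, Taylor's formula gives
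$$z^{k+1}\le1+(k+1)(z-1)+8k^2(1+b)^k(\sqrt z-1)^2.$$
Take $z=a_i(g)/a_i(\mu)$, apply $\mathbb E_\mu$, and multiply over $i$. This gives
$$\mathbb E_ge^{k(S(g)-S(\mu))}\le\exp\{8k^2(1+b)^kh(g,\mu)^2\}.\tag{9}$$

Divide each large cell into $\lceil\ell(1+J_1)\rceil\times\lceil\ell(1+J_2)\rceil$ congruent boxes. The right side of (9) is at most $C$ in two cases:

- If $g$ and $\mu$ lie in one box, then (7) gives $b\le C/\ell$ and $h(g,\mu)\le C/\ell$.
- If $g\in U_u$ and $\mu=o_u$, then we can take $b=2$, and we have $3^k\le t^{1/8}$ and $h(g,\mu)^2\le Ct^{-1/4}$.

In either case, for $L>0$,
$$\mathbb P\{S(g)\ge y-3,\ S(\mu)<y-3-L\}\le e^{3-y}\,\mathbb P_g\{S(g)-S(\mu)>L\}\le Ce^{-y}t^{-L/10}.$$
Choose a point $\mu$ in each box, and the point $o_u$ in each $U_u$. These sets cover $\mathcal G$. For a large absolute constant $L$, a union bound over $\mathcal G$ and Lemma 6 give
$$\mathbb P\{T\ge y\}\le Ce^{-y}+\sum_{\text{chosen }\mu}\mathbb P\{S(\mu)\ge y-3-L\}.$$
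Averaging the chosen points over their boxes proves the lemma. ∎

### A.3 Localization of the characteristic function

Fix $0<\xi\le\ell^{-2}$, and put
$$\Psi(\lambda)=\mathbb E_\lambda e^{\iota\xi S(\lambda)},\qquad d_i(\lambda)=1-\bigl|\mathbb E_\lambda e^{\iota\xi\log a_i(\lambda)}\bigr|.$$
Let $\mathcal Z=\{\lambda\in\Pi:\sum_id_i(\lambda)\le\ell^2\}$. This set is compact, and $|\Psi|\le e^{-\ell^2}$ on $\Pi\setminus\mathcal Z$.

**Lemma 8.** *The set $\mathcal Z$ is a union of at most $C$ sets $\mathcal Z'$, each with the following properties.*

*(a) There are positive functions $w_i$ of $Y_i$, with $e^{\iota\xi\log w_i}$ nonrandom, such that $\phi_i(\lambda)=\xi\log(a_i(\lambda)/w_i)$ satisfies*
$$|\phi_i(\lambda)|\le4\quad(\lambda\in\Pi),\qquad\sum_i\operatorname{Var}_\lambda\phi_i(\lambda)\le C\ell^2\quad(\lambda\in\mathcal Z').$$

*(b) $\operatorname{diam}\mathcal Z'\le C\ell/\xi$.*

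*Proof.* Cover $\mathcal Z$ by at most $C$ compact subsets of $\|\cdot\|$-diameter at most $1/30$, and fix one of them, $D$. For $\lambda,\mu\in D$,
$$\mathbb E|a_i(\lambda)-a_i(\mu)|\le3\|\lambda-\mu\|\le1/10.\tag{10}$$

*Part (a).* Fix $\lambda_0\in D$. Choose $w_i$ so that $\xi\log w_i$ is congruent modulo $2\pi$ to a fixed argument of $\mathbb E_{\lambda_0}e^{\iota\xi\log a_i(\lambda_0)}$, and so that $\phi_i(\lambda_0)\in(-\pi,\pi]$. By (5),
$$|\phi_i(\lambda)-\phi_i(\lambda_0)|\le\xi\log(3t^2)\le1/10\qquad(\lambda\in\Pi).$$

Let $\lambda\in D$. If $d_i(\lambda_0)>1/10$, then $\operatorname{Var}_\lambda\phi_i(\lambda)\le160\,d_i(\lambda_0)$. Otherwise, (10) shows that $\mathbb E_\lambda e^{\iota\phi_i(\lambda)}$ is within $3/10$ of $1$. Its argument $\alpha$ then satisfies $|\phi_i(\lambda)-\alpha|\le4$, and
$$d_i(\lambda)=\mathbb E_\lambda[1-\cos(\phi_i(\lambda)-\alpha)]\ge c\operatorname{Var}_\lambda\phi_i(\lambda).$$
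Summing over $i$ proves (a) on all of $D$.

*Part (b).* Take a frame $\lambda^1,\lambda^2,\lambda^3$ of $D$. Split $D$ into at most $C$ sets $\mathcal Z'$, on each of which every frame coefficient varies by at most $1/400$. Fix $\lambda,\mu\in\mathcal Z'$ and an index $i$, and write $a_\nu=a_i(\nu)$ and $w=w_i$. Then
$$|a_\lambda-a_\mu|\le\frac1{400}\sum_ja_{\lambda^j}.\tag{11}$$
Let $\nu,\nu'$ range over $\lambda,\mu,\lambda^1,\lambda^2,\lambda^3$, and put $\sigma^2=\sum_\nu\operatorname{Var}_\nu\log(a_\nu/w)$. By (a) and summation over $i$, it suffices to prove
$$\mathbb E(\sqrt{a_\lambda}-\sqrt{a_\mu})^2\le C\sigma^2.\tag{12}$$
The left side is at most $2$, so we may assume $\sigma^2\le1/10$.

Define $k_\nu$ by $\log k_\nu=\mathbb E_\nu\log(a_\nu/w)$, and let $G_\nu=\{1/2\le a_\nu/(k_\nu w)\le2\}$. Chebyshev's inequality and (10) give
$$\mathbb P_\nu(G_\nu^c)\le3\sigma^2,\qquad\mathbb P_\nu(G_{\nu'}^c)\le3\sigma^2+\tfrac1{10},\qquad\mathbb P_\nu\{a_\nu>2a_{\nu'}\}\le\tfrac15.$$
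These bounds add up to less than one. At an outcome outside all three events, we find $k_\nu\le8k_{\nu'}$. Hence $a_{\lambda^j}\le32a_\lambda$ on $G_\lambda\cap G_{\lambda^j}$. Substituting in (11) shows that
$$a_\lambda\le\sum_ja_{\lambda^j}\mathbf 1_{G_{\lambda^j}^c}\qquad\text{on }G_\lambda\cap\{a_\mu<a_\lambda/2\}.$$
Thus $\mathbb P_\lambda\{a_\mu<a_\lambda/2\}\le C\sigma^2$, and the $\mathbb P_\mu$-probability of this event is no larger. By symmetry, $H=\{1/2\le a_\mu/a_\lambda\le2\}$ satisfies $\mathbb P_\lambda(H^c)+\mathbb P_\mu(H^c)\le C\sigma^2$.

Let $k=k_\mu/k_\lambda\in[1/8,8]$. On $H$,
$$(\sqrt{a_\mu}-\sqrt{ka_\lambda})^2\le Ca_\lambda\log^2\frac{a_\lambda}{k_\lambda w}+Ca_\mu\log^2\frac{a_\mu}{k_\mu w}.$$
Together with the bound on $H^c$, this gives $\mathbb E(\sqrt{a_\mu}-\sqrt{ka_\lambda})^2\le C\sigma^2$. Both $\sqrt{a_\lambda}$ and $\sqrt{a_\mu}$ have unit norm in $L^2(\mathbb P)$. So $|1-\sqrt k|\le C\sigma$, and (12) follows. ∎

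### A.4 The oscillatory integral

We use van der Corput's lemma in the following form (Stein, 1993, Chapter VIII, §1.2). If $\Phi$ is smooth and convex on a compact interval, and $A$ is smooth and complex-valued, then
$$\Bigl|\int e^{\iota\Phi}A\Bigr|\le C\min\Bigl\{\frac1{\min|\Phi'|},\frac1{\sqrt{\min\Phi''}}\Bigr\}\Bigl(\max|A|+\int|A'|\Bigr).\tag{13}$$

**Lemma 9.** *For $0<\xi\le\ell^{-2}$, we have $\bigl|\int\Psi\,d\omega\bigr|\lesssim t^{1/8}/\xi$.*

*Proof.* Put $R=\min\{\sqrt t,1/\xi\}$.

*Step 1: tiles.* Divide each large cell into $n_1\times n_2$ congruent *tiles*, where $n_k=1+\lfloor\xi J_k\rfloor$. For a tile $F$, let $p=p_F$ and $q=q_F$ be the larger and the smaller of the numbers $J_k/n_k$. Then
$$h_0\le p\le\min\{1/\xi,C\sqrt t\}.$$
The weight that $F$ receives from its cell is at most $(1+p)(1+q)\le pq+3p/h_0$.

By (8), the tiles that miss $\mathcal Z$ and the atoms outside $\mathcal Z$ contribute at most $1$ in total. It therefore suffices to fix one set $\mathcal Z'$ from Lemma 8 and to treat the tiles and atoms that meet it. From now on, we consider only these.

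In any direction with $n_k\ge2$, we have $J_k/n_k\ge1/(2\xi)$. By (7) and Lemma 8(b), each cell has $O(\ell^2)$ tiles meeting $\mathcal Z'$. Thus a generic line meets $\lesssim1$ of our tiles, and their union has diameter $\lesssim R$. Lemma 5 and (6) give
$$\sum_Fp\lesssim R,\qquad\#\{u\in\mathcal N:o_u\in\mathcal Z'\}\lesssim R/h_0.\tag{14}$$
Since $R/h_0\le t^{1/8}/\xi$, this disposes of the atoms and of the terms $3p/h_0$. Writing $\Psi_F$ for the modulus of the mean of $\Psi$ over $F$, it remains to prove
$$\sum_Fpq\,\Psi_F\lesssim t^{1/8}/\xi.\tag{15}$$

*Step 2: phase and amplitude.* Put $\bar\phi_i=\phi_i(\lambda)-\mathbb E_\lambda\phi_i(\lambda)$ and
$$\Phi(\lambda)=\sum_i\mathbb E_\lambda\phi_i(\lambda),\qquad A_i(\lambda)=\mathbb E_\lambda e^{\iota\bar\phi_i},\qquad A=\prod_iA_i.$$
Then $\Psi$ equals $e^{\iota\Phi}A$ times a constant of modulus one. By (5), we may differentiate under the expectations. Using $\mathbb EY_i=0$, we get
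$$\partial_v\Phi(\lambda)=\sum_i\mathbb E[\langle v,Y_i\rangle\phi_i(\lambda)],\qquad\partial_v^2\Phi(\lambda)=\xi I_\lambda(v).$$
So $\Phi$ is convex on $\Pi$. If $\lambda_*$ minimizes it over $\Pi$, then for $\lambda\in\Pi$,
$$\partial_{\lambda-\lambda_*}\Phi(\lambda)\ge\xi\sum_i\mathbb E\Bigl[(a_i(\lambda)-a_i(\lambda_*))\log\frac{a_i(\lambda)}{a_i(\lambda_*)}\Bigr]\ge\xi\,h(\lambda,\lambda_*)^2.\tag{16}$$

We claim that $A$ has variation $\lesssim1$ along every segment in a tile $F$. Let $\lambda\in F$, $\mu\in F\cap\mathcal Z'$ and $V_i=\operatorname{Var}_\lambda\phi_i(\lambda)$. By (7) and Lemma 8(a),
$$\sum_iV_i\le C\sum_i\operatorname{Var}_\mu\phi_i(\mu)+C\xi^2p^2\le C\ell^2.$$
Let $v\in F-F$. The variables $\zeta_i=\langle v,Y_i\rangle/a_i(\lambda)$ are centred under $\mathbb P_\lambda$, bounded by one, and satisfy $\sum_i\mathbb E_\lambda\zeta_i^2\le C/\xi^2$. With $m_i=\mathbb E_\lambda[\zeta_i\bar\phi_i]$, Taylor's formula gives
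$$\partial_vA_i=(1+\iota\xi)\,\mathbb E_\lambda[\zeta_ie^{\iota\bar\phi_i}]-\iota m_iA_i=-\xi m_i+O(V_i).$$
Since $|A_i|\le1$, the Cauchy–Schwarz inequality yields $|\partial_vA|\le C\ell^2$. This proves the claim.

*Step 3: three bounds for one tile.* Applying the second-derivative bound in (13) parallel to the long side gives
$$\Psi_F\lesssim\frac1{p\sqrt\xi}.\tag{17}$$

The second bound is
$$pq\,\Psi_F\lesssim1/\xi.\tag{18}$$
To prove it, assume $q>0$ and use coordinates in which the form $I_x$ of the cell is Euclidean. Then $F$ has area $4pq$. In polar coordinates with radius $\varrho$ about a minimizer of $\Phi$ on $F$, we have $\partial_\varrho\Phi\ge c\xi\varrho$. The disc $\varrho\le\xi^{-1/2}$ contributes at most $C/\xi$ to $\int_F\Psi$. Each of the $O(\ell)$ dyadic annuli beyond it contributes $\lesssim1/\xi$, by (13) with amplitude $\varrho A$. This proves (18).

For the third bound, let $x_F$ be the centre of $F$, and put $r=r_F=h(x_F,\lambda_*)$. Fix an absolute constant $C_0\ge1$ with $\operatorname{diam}F\le C_0p/2$ for all tiles. Call $F$ *far* if $r>C_0p$, and *near* otherwise. On a far tile, $h(\cdot,\lambda_*)\ge r/2$. Hence $\lambda_*\notin F$, and there is $s=s_F\in(0,1)$ with $x_F+s(\lambda_*-x_F)\in\partial F$. We claim that
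$$\Psi_F\lesssim\frac1{\xi sr^2}.\tag{19}$$
Use affine coordinates in which $F=[-1,1]^2$. The convex hull of $F\cup\{\lambda_*\}$ then has area at most $C/s$. Take polar coordinates about $\lambda_*$, and let $\varrho_+$ be the radius at which a given ray leaves $F$. On the part of this ray in $F$, (16) gives $\partial_\varrho\Phi\ge\xi r^2/(4\varrho_+)$. By (13), the integral of $\varrho\Psi$ over that part has modulus $\lesssim\varrho_+^2/(\xi r^2)$. The integral of $\varrho_+^2$ over the angle is twice the area of the hull, which proves (19).

*Step 4: summation.* The near tiles with $2^j\le p<2^{j+1}$ lie in an $h$-ball of radius $C2^j$ about $\lambda_*$. By Lemma 5, there are $\lesssim1$ of them. Only $O(\ell)$ values of $j$ occur, so by (18) the near tiles contribute $\lesssim1/\xi$ to (15).

Next consider the far tiles with $2^j\le r<2^{j+1}$. Let $D$ be the closed $h$-ball in $\Pi$ of radius $2^{j+1}$ about $\lambda_*$. The segment from $x_F$ to $x_F+s(\lambda_*-x_F)$ lies in $F\cap D$. Its endpoints differ by an element of $s(D-D)$, and their $h$-distance is at least $cq$ by (7). Lemma 5 gives $\sum q^2/s\lesssim4^j$ for these tiles. Summing over the $O(\ell)$ values of $j$,
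$$\sum_{F\text{ far}}\frac{q^2}{sr^2}\lesssim1.$$
Take the geometric mean of (17) and (19), and then use Cauchy–Schwarz and (14):
$$\sum_{F\text{ far}}pq\,\Psi_F\lesssim\xi^{-3/4}\sum_{F\text{ far}}p^{1/2}\Bigl(\frac{q^2}{sr^2}\Bigr)^{1/2}\lesssim\xi^{-3/4}R^{1/2}.$$
Since $R\le t^{1/4}\xi^{-1/2}$, this proves (15). ∎

### A.5 Proof of Theorem 4

Define a finite measure on $\mathbb R$ by $\Gamma(\cdot)=\int\mathbb P_\mu\{S(\mu)\in\cdot\}\,\omega(d\mu)$, and put $\xi_0=\ell^{-2}$. By (8) and Lemma 9, its Fourier transform satisfies $|\hat\Gamma(\xi)|\lesssim\min\{t,t^{1/8}/|\xi|\}$ for $|\xi|\le\xi_0$. Majorizing an indicator by a Fejér kernel gives, for every real $y$,
$$\Gamma([y,y+1])\le C\int\Bigl(\frac{\sin(\xi_0(z-y)/2)}{\xi_0(z-y)/2}\Bigr)^2\Gamma(dz)\le\frac C{\xi_0}\int_{-\xi_0}^{\xi_0}|\hat\Gamma(\xi)|\,d\xi\lesssim t^{1/8}.$$
Lemma 7 and a change of measure now yield
$$\mathbb P\{T\ge t\}\lesssim e^{-t}+\int_{[t-C,\infty)}e^{-z}\,\Gamma(dz)\lesssim t^{1/8}e^{-t}.$$

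For the exponential moment, put $G(t)=\int_0^te^y\,\mathbb P\{T\ge y\}\,dy$. Since $\int_{\mathbb R}e^y\,\mathbb P\{S(\mu)\ge y\}\,dy=\mathbb Ee^{S(\mu)}=1$, Lemma 7 and (8) give $G(t)\lesssim t$. Thus $G(t)\le C(1+t)\log^C(e+t)$ for all $t\ge0$. The bound follows from the identity
$$\mathbb Ee^{\theta T}=1+\theta(1-\theta)\int_0^\infty e^{-(1-\theta)t}G(t)\,dt.\qquad∎$$

### A.6 The lower bounds in Theorem 2

We first work with quadratic factors. The following lemma provides a distribution for which the divergence is constant along an arc of the boundary.

**Lemma 10.** *There are constants $r_0,D_0>0$ and a bounded, symmetric, atomless random variable $Z$ with $\mathbb EZ^2=1$, such that the following holds. On $[-r_0,r_0]$, $Z$ has a density between two positive constants, and $g_z=(Z-z)^2/(1+z^2)$ satisfies*
$$\mathbb E[g_z\log g_z]=D_0\qquad(|z|\le r_0).$$

*Proof.* Let $\Theta$ be uniform on $[0,2\pi]$, and let $R_0$ be independent of it with density $3r(1+r^2)^{-5/2}$ on $(0,\infty)$. Then $Z_0=R_0\cos\Theta$ is one coordinate of a planar vector with density $\frac3{2\pi}(1+|y|^2)^{-5/2}$, so it has density $\frac2\pi(1+y^2)^{-2}$. The Poisson formula reads
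$$\int\frac{\log|y-z|}{\pi(b^2+y^2)}\,dy=\frac{\log(b^2+z^2)}{2b}.$$
Differentiating at $b=1$ gives
$$\mathbb E\log|Z_0-z|=\tfrac12\log(1+z^2)-\frac1{1+z^2}.\tag{20}$$

Take $Z=R_1\cos\Theta$, where $R_1$ is independent of $\Theta$, its law agrees with that of $R_0$ on $[0,r_0]$, and its remaining mass is split equally between two atoms. With $U=R_1^2/2$, place these atoms at $U=\bar u(1\pm x)$, where $\bar u$ is determined by $\mathbb EU=1$. As $r_0\to0$, we have $\bar u\to1$ and
$$\mathbb E[(U-1)\log U]\to\frac x2\log\frac{1+x}{1-x}.$$
This limit is zero at $x=0$ and exceeds one at $x=0.9$. So for a small $r_0$, some $x\in(0,0.9)$ gives $\mathbb E[(U-1)\log U]=1$, with both atoms of $R_1$ larger than $r_0$.

On $[-r_0,r_0]$, the atoms contribute bounded positive arcsine densities, and the rest contributes at most the density of $Z_0$. This proves the density claim. Also, $Z^2=U(1+\cos2\Theta)$, and integration by parts gives $\mathbb E[\cos2\Theta\,\log(1+\cos2\Theta)]=1$. Hence $\mathbb EZ^2=1$ and
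$$\mathbb E[(Z^2-1)\log Z^2]=2.\tag{21}$$

Consider the even function
$$\Lambda(z)=\mathbb E[(Z-z)^2\log(Z-z)^2]-(1+z^2)\log(1+z^2).$$
By (20),
$$\Lambda''(z)=4\,\mathbb E\log|Z-z|-4\,\mathbb E\log|Z_0-z|.$$
For $r\ge|z|$, the arcsine potential $\mathbb E\log|r\cos\Theta-z|=\log(r/2)$ does not depend on $z$. The laws of $R_0$ and $R_1$ agree on $[0,r_0]$, so $\Lambda''$ is constant on $[-r_0,r_0]$. On this interval, by (21),
$$\Lambda(z)=\mathbb E[Z^2\log Z^2]+(\mathbb E\log Z^2+2)z^2=D_0(1+z^2),$$
where $D_0=\mathbb E[Z^2\log Z^2]>0$. Finally, $\mathbb E[g_z\log g_z]=\Lambda(z)/(1+z^2)$. ∎

Fix this $Z$, so that constants depending on it are absolute. Let $Z_1,\dots,Z_n$ be independent copies, and let $Y_i=(Z_i,Z_i^2-1)$. For $z\in\mathbb R$ and $0<s<1$, put $\lambda(z,s)=(1-s)(-2z,1)/(1+z^2)$. In the notation of Section 3,
$$a_i(\lambda(z,s))=s+(1-s)\frac{(Z_i-z)^2}{1+z^2}.$$
Let $T_n^0=\sup_{z,s}S(\lambda(z,s))$.

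**Lemma 11.** *If $t$ is large and $n=\lceil t/D_0\rceil$, then $\mathbb P\{T_n^0\ge t\}\ge c\,t^{1/8}e^{-t}$.*

*Proof.* Let
$$\Omega=\{\lambda(z,s):|z|\le r_0/2,\ n^{-1/2}\le s\le2n^{-1/2}\}.$$
The parametrization is injective, with Jacobian $2(1-s)/(1+z^2)^2$. So $\Omega$ has area at least $cn^{-1/2}$. Fix $\lambda=\lambda(z,s)\in\Omega$. All estimates below are uniform in $\lambda$.

*Step 1: the information.* The factor $a_i(\lambda)$ is comparable to $s+(Z_i-z)^2$. Put $P_v(y)=v_1y+v_2(y^2-1)$, so that $I_\lambda(v)=n\,\mathbb E[P_v(Z_1)^2/a_1(\lambda)]$. Since $a_1(\lambda)\le C$ and $Y_1$ has a nonsingular covariance, $I_\lambda(v)\ge cn|v|^2$. Restricting the expectation to $|Z_1-z|\le\sqrt s$ gives $I_\lambda(v)\ge cns^{-1/2}(P_v(z)^2-Cs|v|^2)$. Hence
$$I_\lambda(v)\ge cn\bigl(|v|^2+s^{-1/2}P_v(z)^2\bigr).$$
It follows that the ellipse $\{I_\lambda\le1\}$ has area at most $Cs^{1/4}/n\le Cn^{-9/8}$, and that
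$$\frac{|P_v(Z_i)|}{a_i(\lambda)}\le C\Bigl(\frac{|P_v(z)|}s+\frac{|v|}{\sqrt s}\Bigr)\le Cn^{-1/8}I_\lambda(v)^{1/2}.$$
In coordinates in which $I_\lambda$ is Euclidean, write $P_v(Z_i)/a_i(\lambda)=\langle v,\zeta_i\rangle$. Under $\mathbb P_\lambda$, the vectors $\zeta_i$ are i.i.d. and centred, with covariance $\mathrm{Id}/n$ and $|\zeta_i|\le Cn^{-1/8}$.

*Step 2: an event of tilted probability $n^{-1/2}$.* The derivative of $\mathbb E[a_1\log a_1]$ in $s$ is $\mathbb E[(1-g_z)\log a_1]$, where we take $Z=Z_1$. It is bounded, because $|\log a_1|\le|\log g_z|$ and $Z$ has a bounded density near $z$. By Lemma 10,
$$\mathbb E_\lambda S(\lambda)=nD_0+O(ns)=t+O(\sqrt n).$$
Under $\mathbb P_\lambda$, the third absolute moment of $\log a_1$ is $\mathbb E[a_1|\log a_1|^3]\le C$. Its variance is at least $c$, since it is continuous in $(z,s)$ and positive at $s=0$. By the Berry–Esseen theorem, there is a constant $L$ with
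$$\mathbb P_\lambda\{t\le S(\lambda)\le t+L\}\ge2n^{-1/2}.$$

Split the indices into two halves. Call a half $H$ *bad* if
$$\Bigl|\sum_{i\in H}\zeta_i\Bigr|>L'/2\qquad\text{or}\qquad\Bigl\|\sum_{i\in H}(\zeta_i\zeta_i^\top-\mathrm{Id}/n)\Bigr\|_{\mathrm{op}}>1/4.$$
By Chebyshev's inequality, this has probability at most $8/L'^2+Cn^{-1/4}$. Conditionally on one half, Berry–Esseen for the other half bounds the probability of $t\le S(\lambda)\le t+L$ by $C(L+1)n^{-1/2}$. Thus, for a large constant $L'$ and large $n$, the event
$$E_\lambda=\{t\le S(\lambda)\le t+L,\text{ and neither half is bad}\}$$
satisfies $\mathbb P_\lambda(E_\lambda)\ge n^{-1/2}$. Therefore $\mathbb P(E_\lambda)\ge e^{-t-L}n^{-1/2}$.

*Step 3: bounded overlap.* Suppose that $E_\lambda$ occurs. Let $I_\lambda(v)=\varrho^2$, where $\varrho$ is a large constant. For large $n$, we have $|\langle v,\zeta_i\rangle|\le1/2$. Using $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$, we get
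$$S(\lambda+v)\le t+L+L'\varrho-\varrho^2/8<t.$$
By concavity, $\{\mu\in\Omega:S(\mu)\ge t\}$ lies inside this ellipse about $\lambda$. So for every outcome, the set of $\mu\in\Omega$ for which $E_\mu$ occurs has area at most $Cn^{-9/8}$. This set is empty unless $T_n^0\ge t$. By Fubini's theorem,
$$Cn^{-9/8}\,\mathbb P\{T_n^0\ge t\}\ge\int_\Omega\mathbb P(E_\mu)\,d\mu\ge cn^{-1}e^{-t}.\qquad∎$$

*Proof of the lower bounds in Theorem 2.* For small $\tau>0$, let $\eta_\tau$ be the law of $X_i=\sigma_\tau(1+\tau Z_i)$, where $\sigma_\tau>0$ is chosen so that $\mathbb Ef(X_i)=B$. Then $\eta_\tau\in\mathcal L$, and $\sigma_\tau\to M$ as $\tau\to0$. Fix $(z,s)$, put $x=\sigma_\tau(1+\tau z)$, and let
$$\Delta(y)=f(y)-f(x)-f'(x)(y-x)\ge0.$$
The nonnegative function $s+(1-s)\Delta(y)/\mathbb E\Delta(X_1)$ is the factor $a(\lambda,y)$ of Lemma 1, with
$$\lambda_2=\frac{1-s}{\mathbb E\Delta(X_1)},\qquad\lambda_1=f'(x)\lambda_2.$$
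Both multipliers are positive for small $\tau$. Since $Z$ is bounded and $f''(M)>0$, Taylor's formula gives $\Delta(X_i)/\mathbb E\Delta(X_1)\to(Z_i-z)^2/(1+z^2)$. Hence, for fixed $n$ and every outcome,
$$\liminf_{\tau\to0}T_n^U\ge T_n^0.\tag{22}$$
Fatou's lemma and Lemma 11 show that, for large $t$ and $n=\lceil(t+1)/D_0\rceil$,
$$\liminf_{\tau\to0}\mathbb P_{\eta_\tau}\{T_n^U\ge t\}\ge\mathbb P\{T_n^0\ge t+1\}\ge c\,t^{1/8}e^{-t}.\tag{23}$$
This gives the lower bound in (2). The remaining values $t\ge3$ follow by monotonicity of the tail, after decreasing $c$.

For (3), let $\Sigma$ be the covariance of $Y_1$, and let $W\sim N(0,\Sigma)$. If $v_2>0$, then $v/\sqrt n$ has the form $\lambda(z,s)$ for large $n$. By the central limit theorem, $S(v/\sqrt n)$ converges in distribution to $\langle v,W\rangle-v^\top\Sigma v/2$, jointly for finitely many $v$. On the event $\{(\Sigma^{-1}W)_2>0\}$, the supremum of these limits over a countable dense subset of $\{v_2>0\}$ is $W^\top\Sigma^{-1}W/2$. This variable is standard exponential. By Fatou's lemma, monotone convergence and the symmetry of $W$,
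$$\liminf_{n\to\infty}\mathbb Ee^{\theta T_n^0}\ge\frac1{2(1-\theta)}.$$
Applying (22) and Fatou's lemma once more proves the bound for $T_n^U$, and hence for $T_n$. ∎

### A.7 Proof of Corollary 3

The interval can miss the mean only if $T_n>\beta$. Substituting the first threshold of the corollary into the upper bound of (2) gives a probability of at most $\delta$, if $C$ is large and $\delta$ is small.

For the second claim, put $t=\log(1/\delta)+\frac18\log\log(1/\delta)-C+1$, and let $0<\beta\le t-1$. If $C$ is large and $\delta$ is small, the right side of (23) exceeds $\delta$. With $n$ as in (23) and small $\tau$, the mean of $\eta_\tau$ is then outside the acceptance set with probability greater than $\delta$.

It remains to check that this set is nonempty, so that it is the reported interval. As $\tau\to0$, all observations converge to $M$, uniformly over outcomes. Hence $\kappa=(1-u)\hat\eta_n+u\delta_0$ belongs to $\mathcal L$ for a deterministic $u=u(\tau)\to0$. Since $n\,\mathrm{KL}(\hat\eta_n,\kappa)\le-n\log(1-u)\le\beta$ for small $\tau$, the point $m(\kappa)$ is accepted. ∎
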